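# A Short Proof of the Regret Bound for Online Markov Decision Processes under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study learning in a finite, uniformly mixing Markov decision process with known transitions, adversarial rewards and bandit feedback. Neu, György, Szepesvári and Antos proved that the expected regret of their algorithm MDP-EXP3 over $T$ steps is $O(\sqrt{T\ln T})$. We give a short, self-contained proof of their theorem for the same algorithm. Their recursive estimates of the change in the policy are replaced by one deterministic lemma, obtained by differentiating the exponential weights along a piecewise linear path. The resulting bound holds for every horizon, has explicit constants, and has a leading term that depends more mildly on the mixing time and the number of actions.**

## I. Introduction

This paper concerns an agent that controls a finite Markov decision process (MDP) along a single trajectory. The agent knows the transition probabilities. The reward function changes arbitrarily from step to step, and the agent sees only the reward it collects. Its *regret* is its expected shortfall against the best stationary policy for the given rewards. The model suits control problems in which the dynamics are well understood but the payoffs, such as prices, are not.

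Table I lists the closest results. Even-Dar et al. [5] treated the full-information problem by running an experts algorithm in every state. Neu et al. [11] combined this scheme with EXP3 [1] to obtain MDP-EXP3, and later proved a square-root regret bound for it [12, Theorem 1]. We know of no other proof of that theorem. Subsequent bandit results address episodic problems [4], [10], discounted problems with a fixed reward distribution [8], or communicating MDPs, where the rates are slower [3].

| paper | feedback | order of the leading term of the regret |
|---|---|---|
| Even-Dar et al. [5] | full information | $\tau^2\sqrt{T\ln K}$ |
| Neu et al. [11] | bandit | $T^{2/3}(\ln T)^{1/3}$ (dependence on $T$ only) |
| Neu et al. [12] | bandit | $\sqrt{\tau^3K\,T\ln K\ln T/\beta}$ |
| this paper | bandit | $\sqrt{\tau^2(K+\tau)\,T\ln K\ln T/\beta}$ |

TABLE I. Here $K$ is the number of actions, $\tau\ge1$ is the mixing time, and $\beta$ is a lower bound on the stationary probabilities.

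The difficulty in analyzing MDP-EXP3 is that an importance-weighted estimate formed under one policy is applied, $N$ steps later, to another. In [12] the two policies are compared by telescoping their differences. Each policy increment is then bounded in terms of earlier increments, and two recursions have to be solved, one of them with two time indices. This work occupies Lemmas 11, 12, 14 and 15 of that paper.

We show that neither recursion is needed. The exploration already present in the algorithm keeps the action probabilities within a factor of two throughout a delay window. Each estimate can therefore be weighted by the policy that generated it, which cancels its importance weight. The slow change of the policies and the regret bound in each state then follow from a single derivative formula (Lemma 3).

Several ingredients are borrowed. The reduction to individual states and the tracking estimate of Lemma 1 are due to Even-Dar et al. [5]. The induction of Lemma 4 follows [12, Lemma 13], and Lemma 2 condenses the estimates in Lemmas 6–9 of that paper. Multiplicative control of delayed exponential weights was introduced by Cesa-Bianchi et al. [2]. The comparison with a learner that looks ahead is the be-the-leader argument [7], used for delayed bandits by György and Joulani [6]. Our covariance bound is a form of the local-norm estimate discussed by van der Hoeven et al. [14, Section 3]. Continuous-time analyses of exponential weights appear in [9], [13]. We prove everything that we use.

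Section II defines the problem and Section III states the assumptions. Section IV presents the algorithm and the regret bound, which is proved in Section V.

## II. Notation and problem definition

The state space $\mathcal X$ and the action set $\mathcal A$ are finite. We write $K=|\mathcal A|$ and assume $K\ge2$, since with one action the regret is zero. Action $a$ in state $x$ leads to state $y$ with probability $P(y|x,a)$. A *policy* $\pi$ assigns a distribution $\pi(\cdot|x)$ over actions to each state. Its transition matrix is $P^\pi(x,y)=\sum_a\pi(a|x)P(y|x,a)$.

Distributions over states are row vectors, and random quantities are set in bold. Products, absolute values and inequalities of functions are understood pointwise. We write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^{\mathcal A}$ and also apply it state by state:
$$\langle\pi,f\rangle(x)=\sum_a\pi(a|x)f(x,a).$$
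The distance between two policies is $\|\pi-\pi'\|_{1,\infty}=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$.

### A. Online learning in MDPs

Reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance and hidden from the agent. The agent knows $P$ and the law $P_1$ of the initial state. At time $t$ it observes $\mathbf x_t$, chooses $\mathbf a_t$, receives $r_t(\mathbf x_t,\mathbf a_t)$ and moves to $\mathbf x_{t+1}\sim P(\cdot|\mathbf x_t,\mathbf a_t)$. If $(\mathbf x_t^\pi,\mathbf a_t^\pi)$ denotes the trajectory of policy $\pi$ started from $P_1$, the regret is
$$\hat L_T=\sup_\pi\sum_{t=1}^T\mathbb E\big[r_t(\mathbf x^\pi_t,\mathbf a^\pi_t)-r_t(\mathbf x_t,\mathbf a_t)\big].$$

## III. Assumptions on the transition probability kernel

We work under the two assumptions of [12].

**Assumption A1:** For some $\tau>0$, all policies $\pi$ and all distributions $\mu,\mu'$ on $\mathcal X$,
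$$\|(\mu-\mu')P^\pi\|_1\le\lambda\|\mu-\mu'\|_1,\qquad\text{where }\lambda=e^{-1/\tau}.\tag{1}$$

Each policy thus has a unique stationary distribution $\mu^\pi_{\rm st}$. Since $e^{1/\tau}\ge1+1/\tau$, we also have $1/(1-\lambda)\le\tau+1$.

**Assumption A2:** For some $\beta>0$, we have $\mu^\pi_{\rm st}(x)\ge\beta$ for all $\pi$ and $x$.

## IV. Learning in online MDPs under bandit feedback

### A. Preliminaries

Let $\pi$ be a policy and let $f:\mathcal X\times\mathcal A\to\mathbb R$ be a reward function. The *average reward* is $\rho_f^\pi=\sum_x\mu^\pi_{\rm st}(x)\langle\pi,f\rangle(x)$. The *action value* $q_f^\pi(x,a)$ is the sum over time of the expectations of $f-\rho^\pi_f$, when the process starts at $(x,a)$ and then follows $\pi$. Explicitly,
$$q_f^\pi(x,a)=f(x,a)+\sum_y g^\pi_{x,a}(y)\,\langle\pi,f\rangle(y),\tag{2}$$
where
$$g^\pi_{x,a}=-\mu^\pi_{\rm st}+\sum_{k\ge0}\big(P(\cdot|x,a)-\mu^\pi_{\rm st}\big)(P^\pi)^k .$$
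By (1), $\|g^\pi_{x,a}\|_1\le1+2/(1-\lambda)\le2\tau+3$.

Conditioning on the first transition gives the Bellman equation
$$q_f^\pi(x,a)=f(x,a)-\rho^\pi_f+\sum_yP(y|x,a)\langle\pi,q_f^\pi\rangle(y).$$
For any policy $\pi'$, average this equation with the weights $\mu^{\pi'}_{\rm st}(x)\pi'(a|x)$. By stationarity, the result is the standard performance difference identity
$$\rho_f^{\pi'}-\rho_f^\pi=\sum_x\mu^{\pi'}_{\rm st}(x)\,\langle\pi'-\pi,q_f^\pi\rangle(x).\tag{3}$$

### B. The algorithm

The following is Algorithm 1 of [12], with the weights written in closed form.

> **Algorithm 1 (MDP-EXP3).** The parameters are an integer $N\ge1$ and numbers $0<\eta\le\gamma<1$. At time $t=1,2,\dots$:
>
> 1. Let $\mathbf w_t=\exp\big(\eta\sum_{s=1}^{t-N}\hat{\mathbf q}_s\big)$, an empty sum being zero, and
> $$\boldsymbol\pi_t(a|x)=(1-\gamma)\frac{\mathbf w_t(x,a)}{\sum_b\mathbf w_t(x,b)}+\frac\gamma K.\tag{4}$$
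> 2. Play $\mathbf a_t\sim\boldsymbol\pi_t(\cdot|\mathbf x_t)$ and observe the reward.
> 3. If $t<N$, let $\hat{\mathbf q}_t=0$. Otherwise, with $\boldsymbol\nu_N=P_1$ and $\boldsymbol\nu_t=P(\cdot|\mathbf x_{t-N},\mathbf a_{t-N})$ for $t>N$, let
> $$\boldsymbol\mu_t^N=\boldsymbol\nu_tP^{\boldsymbol\pi_{t-N+1}}\cdots P^{\boldsymbol\pi_{t-1}},\tag{5}$$
> $$\hat{\mathbf r}_t(x,a)=\frac{r_t(\mathbf x_t,\mathbf a_t)\,\mathbb I\{(x,a)=(\mathbf x_t,\mathbf a_t)\}}{\boldsymbol\mu^N_t(\mathbf x_t)\,\boldsymbol\pi_t(\mathbf a_t|\mathbf x_t)},\qquad \hat{\mathbf q}_t=q^{\boldsymbol\pi_t}_{\hat{\mathbf r}_t}.\tag{6}$$

For $t\ge N$, let $\mathbb P_t$ and $\mathbb E_t$ denote probability and expectation conditional on $(\mathbf x_s,\mathbf a_s)_{s\le t-N}$. This history determines $\boldsymbol\pi_1,\dots,\boldsymbol\pi_t$ and $\boldsymbol\mu_t^N$, so
$$\mathbb P_t[\mathbf x_t=x,\ \mathbf a_t=a]=\boldsymbol\mu_t^N(x)\,\boldsymbol\pi_t(a|x).\tag{7}$$
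In particular, the denominator in (6) is almost surely positive. We omit "almost surely" from now on, and abbreviate
$$\rho_t^\pi=\rho^\pi_{r_t},\qquad\boldsymbol\rho_t=\rho^{\boldsymbol\pi_t}_{r_t},\qquad\mathbf q_t=q^{\boldsymbol\pi_t}_{r_t}.$$

### C. Main result

We use the same delay $N$ as [12], together with three constants:
$$N=1+\lceil\tau\ln T\rceil,\qquad H=2\tau+4,\qquad B=\frac{2(K+H)}\beta,\qquad M=NHB.\tag{8}$$

**Theorem 1:** Suppose that A1 and A2 hold. For every $T\ge1$ there are parameters $\eta,\gamma$, depending only on $K,T,\beta,\tau$, such that for every reward sequence the regret of MDP-EXP3 satisfies
$$\hat L_T\le7\sqrt{MT\ln K}+\frac{2H^2B\ln K}{\beta}.\tag{9}$$
If $T\le M\ln K$, any admissible parameters will do. Otherwise one may take
$$\eta=\min\Big\{\frac13\sqrt{\frac{\ln K}{MT}},\ \frac{\beta}{2H^2B}\Big\},\qquad\gamma=3\eta NB.\tag{10}$$

**Corollary 1 (the bound of Neu et al.):** If, moreover, $\tau\ge1$ and $T>37\,(K\tau+\tau^3/K)\ln K/\beta^3$, then
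$$\hat L_T\le228\sqrt{\frac{\tau^3\,TK\ln K\ln T}{\beta}}.$$

Theorem 1 of [12] is this statement with unspecified universal constants in place of $37$ and $228$, a second lower bound on $T$, and an extra term $C'\tau^2\ln T$ in the regret. Corollary 1 therefore implies it in full.

### D. Discussion and future work

*a) Relation to delayed bandits:* The short analysis in [6] uses nonnegative loss estimates and the conditional independence of the outstanding observations. Here the estimates take both signs, their large values are gains, and the outstanding observations lie on one trajectory. Lemma 3 is deterministic and allows either sign. In exchange, the delay multiplies the whole second-moment term, which is why estimates of this kind are set aside in [14]. That cost is within the bound of [12]. We leave open whether it can be avoided for MDP-EXP3.

*b) The remaining induction:* Lemma 4 derives the positivity of $\boldsymbol\mu^N_t$ from the slow change of the policies. The assumptions alone do not give positivity. Take states $\{0,1,-1\}$ and actions $\{1,-1\}$. From every state, move to $0$ with probability $1/2$. Otherwise, move from $x\ne0$ to $-x$, and from $0$ to the state named by the action. Then A1 holds with $\lambda=1/2$ and A2 holds with $\beta=1/6$. Yet if one starts at $0$ and alternates the two actions, some state has probability zero at every time.

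## V. Proofs

We first deduce the results from two propositions. We then develop the tools for proving the propositions.

### A. Proofs of Theorem 1 and Corollary 1

Both propositions assume A1, A2 and
$$T\ge\frac4\beta,\qquad0<\eta\le\frac{\beta}{2H^2B},\qquad\gamma=3\eta NB<1.\tag{11}$$
The first compares average rewards. The second relates them to the rewards actually received.

**Proposition 1:** For every policy $\pi$,
$$\sum_{t=N}^T\mathbb E[\rho_t^\pi-\boldsymbol\rho_t]\le\frac{\ln K}\eta+8\eta MT.$$

**Proposition 2:** For every policy $\pi$ and $N\le t\le T$,
$$\mathbb E\big[r_t(\mathbf x_t^\pi,\mathbf a_t^\pi)-\rho_t^\pi\big]+\mathbb E\big[\boldsymbol\rho_t-r_t(\mathbf x_t,\mathbf a_t)\big]\le\frac4T+\eta H^2B.$$

*Proof of Theorem 1:* Let $S=\sqrt{MT\ln K}$. If $T\le M\ln K$, then $\hat L_T\le T\le S$. Otherwise, since $H>4$ and $B>12/\beta$,
$$T>S>M\ln K>33N/\beta .$$
The parameters (10) then satisfy $\eta\le\gamma\le H^{-1}\sqrt{M\ln K/T}<1$, so they are admissible and (11) holds. Also $N\ge\max\{2,\tau+1\}$, whence $H\le3N$ and $H^2B\le3M$.

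Charge one unit of regret to each of the first $N-1$ steps and apply the propositions to the others. This gives
$$\hat L_T\le(N+3)+\frac{\ln K}\eta+11\eta MT\le\frac S3+\Big(3S+\frac{2H^2B\ln K}\beta\Big)+\frac{11S}3,$$
which is (9). ∎

*Proof of Corollary 1:* The hypotheses give $\ln T\ge1$, $N\le3\tau\ln T$, $H\le6\tau$ and $B\le2(K+6\tau)/\beta\le8K\tau/\beta$. Hence the first term of (9) is at most $84\sqrt{\tau^3TK\ln K\ln T/\beta}$. By the Cauchy–Schwarz inequality and the lower bound on $T$, the second term is at most
$$\frac{144\,\tau^2(K+6\tau)\ln K}{\beta^2}\le\frac{144\,\tau^2\sqrt{37(K^2+\tau^2)}\,\ln K}{\beta^2}\le144\sqrt{\frac{\tau^3TK\ln K}\beta}.$$
Adding the two bounds proves the claim. ∎

### B. General tools for the proofs of Propositions 1 and 2

Under slowly changing policies, the state distribution tracks the stationary distribution.

**Lemma 1:** Let $\pi_1,\dots,\pi_n$ be policies with $\|\pi_{i+1}-\pi_i\|_{1,\infty}\le c$ for $i<n$. For every distribution $\nu$,
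$$\|\nu P^{\pi_1}\cdots P^{\pi_{n-1}}-\mu_{\rm st}^{\pi_n}\|_1\le2\lambda^{n-1}+c(\tau+1)^2.$$

*Proof:* Let $\mu=\mu^{\pi_n}_{\rm st}$ and $d_i=\nu P^{\pi_1}\cdots P^{\pi_{i-1}}-\mu$. Then $d_{i+1}=d_iP^{\pi_i}+\mu(P^{\pi_i}-P^{\pi_n})$. The last term has norm at most $\|\pi_i-\pi_n\|_{1,\infty}\le(n-i)c$. Thus (1) gives $\|d_{i+1}\|_1\le\lambda\|d_i\|_1+(n-i)c$, and so
$$\|d_n\|_1\le2\lambda^{n-1}+c\sum_{k\ge1}k\lambda^{k-1}=2\lambda^{n-1}+\frac c{(1-\lambda)^2}.\qquad∎$$

The bounds we need on the estimates come from one envelope for $|\hat{\mathbf q}_t|$.

**Lemma 2:** Let $t\ge N$ and suppose that $\boldsymbol\mu_t^N\ge\beta/2$. Then
$$|\hat{\mathbf q}_t|\le B/\gamma,\qquad\langle\boldsymbol\pi_t,|\hat{\mathbf q}_t|\rangle\le B,\tag{12}$$
$$\mathbb E_t\hat{\mathbf q}_t=\mathbf q_t,\qquad\mathbb E_t|\hat{\mathbf q}_t|\le H,\qquad\mathbb E_t\langle\boldsymbol\pi_t,\hat{\mathbf q}_t^2\rangle\le HB.\tag{13}$$

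*Proof:* By (7), $\mathbb E_t\hat{\mathbf r}_t=r_t$. Since (2) is linear in $f$ and $\boldsymbol\pi_t$ is fixed under $\mathbb E_t$, it follows that $\mathbb E_t\hat{\mathbf q}_t=\mathbf q_t$. As $\hat{\mathbf r}_t\ge0$, (2) also gives
$$|\hat{\mathbf q}_t(x,a)|\le\hat{\mathbf r}_t(x,a)+\sum_y|g^{\boldsymbol\pi_t}_{x,a}(y)|\,\langle\boldsymbol\pi_t,\hat{\mathbf r}_t\rangle(y).$$
The conditional expectation of the right-hand side is at most $1+(2\tau+3)=H$. Moreover, $\langle\boldsymbol\pi_t,\hat{\mathbf r}_t\rangle\le2/\beta$ by (6), so the same inequality yields
$$|\hat{\mathbf q}_t(x,a)|\le\mathbf b_t(x,a):=\frac2\beta\Big(\frac1{\boldsymbol\pi_t(a|x)}+H\Big).$$
We have $\langle\boldsymbol\pi_t,\mathbf b_t\rangle=B$, and $\mathbf b_t\le B/\gamma$ because $\boldsymbol\pi_t\ge\gamma/K$. This proves (12). Finally, $\mathbb E_t\hat{\mathbf q}_t^2\le\mathbf b_t\,\mathbb E_t|\hat{\mathbf q}_t|\le H\mathbf b_t$, and averaging under $\boldsymbol\pi_t$ completes (13). ∎

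The next lemma is the main step. It involves neither states nor randomness.

**Lemma 3:** Let $z_1,\dots,z_n\in\mathbb R^{\mathcal A}$ satisfy $\eta N\|z_t\|_\infty\le1/3$. For $1\le t\le n+N$ define
$$\theta_t=\eta\sum_{s=1}^{t-N}z_s,\qquad W_t=\sum_ae^{\theta_t(a)},\qquad p_t=\frac{e^{\theta_t}}{W_t},\qquad\pi_t=(1-\gamma)p_t+\frac\gamma K.$$
Then, for $1\le t\le n$,
$$\|\pi_{t+N}-\pi_{t+N-1}\|_1\le4\eta\langle\pi_t,|z_t|\rangle.\tag{14}$$
Furthermore, if $\pi$ is a distribution on $\mathcal A$ and $\bar\pi=(1-\gamma)\pi+\gamma/K$, then
$$\sum_{t=1}^n\langle\bar\pi-\pi_t,z_t\rangle\le\frac{\ln K}\eta+2\eta N\sum_{t=1}^n\langle\pi_t,z_t^2\rangle.\tag{15}$$

*Proof:* Interpolate $\theta$ linearly between consecutive integers, and define $p_u$ and $\pi_u$ for real $u\in[1,n+N]$ by the same formulas. The path $\theta_u$ is constant on $[1,N]$ and has velocity $\eta z_s$ on $I_s=(s+N-1,s+N)$, for $1\le s\le n$. Differentiation gives
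$$\dot\pi_u=\eta(1-\gamma)\,p_u\big(z_s-\langle p_u,z_s\rangle\big)\qquad\text{for }u\in I_s.\tag{16}$$
In $N$ units of time each coordinate of $\theta$ moves by at most $1/3$. Each coordinate of $p$ therefore grows by a factor of at most $e^{2/3}<2$, and so
$$(1-\gamma)\,p_u\le2\pi_t\qquad\text{for }u\in[t,t+N].\tag{17}$$

For $u\in I_t$, (16) and (17) give
$$\|\dot\pi_u\|_1\le2\eta(1-\gamma)\langle p_u,|z_t|\rangle\le4\eta\langle\pi_t,|z_t|\rangle.$$
Integrating over $I_t$ proves (14).

Next, write $V_t=\langle\pi_t,z_t^2\rangle$, and let $u\in I_s$ with $t-N<s\le t$. Then $u$ lies in both $[s,s+N]$ and $[t,t+N]$, so (17) applies with both $s$ and $t$. A covariance is at most half the sum of the two second moments. Hence
$$\langle\dot\pi_u,z_t\rangle=\eta(1-\gamma)\operatorname{Cov}_{p_u}(z_s,z_t)\le\frac{\eta(1-\gamma)}2\langle p_u,z_s^2+z_t^2\rangle\le\eta(V_s+V_t).$$
Integrate over $[t,t+N]$ and sum over $t$. Each index occurs at most $N$ times as $s$ and at most $N$ times as $t$, so
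$$\sum_{t=1}^n\langle\pi_{t+N}-\pi_t,z_t\rangle\le2\eta N\sum_{t=1}^nV_t.\tag{18}$$

Finally, Jensen's inequality gives
$$\frac{W_{t+N-1}}{W_{t+N}}=\langle p_{t+N},e^{-\eta z_t}\rangle\ge e^{-\eta\langle p_{t+N},z_t\rangle}.$$
Take logarithms and sum. Since $W_N=K$ and $\ln W_{n+N}\ge\langle\pi,\theta_{n+N}\rangle$, we obtain
$$\eta\sum_{t=1}^n\langle p_{t+N},z_t\rangle\ge\ln\frac{W_{n+N}}{W_N}\ge\eta\sum_{t=1}^n\langle\pi,z_t\rangle-\ln K.$$
As $\bar\pi-\pi_{t+N}=(1-\gamma)(\pi-p_{t+N})$, this implies $\sum_t\langle\bar\pi-\pi_{t+N},z_t\rangle\le(\ln K)/\eta$. Adding (18) proves (15). ∎

By (4), the choice $z_t=\hat{\mathbf q}_t(x,\cdot)$ in Lemma 3 produces $\pi_t=\boldsymbol\pi_t(\cdot|x)$. When $\gamma=3\eta NB$, the hypothesis of that lemma is exactly the first bound in (12). It remains to verify the hypothesis of Lemma 2.

**Lemma 4:** Under (11), for $N\le t\le T$,
$$\|\boldsymbol\mu_t^N-\mu_{\rm st}^{\boldsymbol\pi_t}\|_1\le\frac2T+\eta H^2B\qquad\text{and}\qquad\boldsymbol\mu_t^N\ge\frac\beta2.$$

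*Proof:* Suppose that the claim holds at all times $s$ with $N\le s<t$, which is vacuous for $t=N$. Then (12) holds at all times $s<t$, by Lemma 2 for $s\ge N$ and because $\hat{\mathbf q}_s=0$ for $s<N$.

Apply (14) in every state, with $n=t-1$. Since the first $N$ policies coincide, consecutive members of $\boldsymbol\pi_1,\dots,\boldsymbol\pi_t$ are at distance at most $4\eta B$. Lemma 1, applied to (5), gives
$$\|\boldsymbol\mu_t^N-\mu_{\rm st}^{\boldsymbol\pi_t}\|_1\le2\lambda^{N-1}+4\eta B(\tau+1)^2\le\frac2T+\eta H^2B\le\beta,$$
where we used (8) and then (11). Two distributions differ in any one coordinate by at most half their $\ell^1$ distance. Hence A2 gives $\boldsymbol\mu_t^N\ge\beta/2$. ∎

### C. Proof of Proposition 1

By Lemma 4, both (12) and (13) hold for $N\le t\le T$. Identity (3), the relation $\mathbb E_t\hat{\mathbf q}_t=\mathbf q_t$, and the fact that $\hat{\mathbf q}_t=0$ for $t<N$ give
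$$\sum_{t=N}^T\mathbb E[\rho^\pi_t-\boldsymbol\rho_t]=\sum_x\mu^\pi_{\rm st}(x)\;\mathbb E\sum_{t=1}^T\langle\pi-\boldsymbol\pi_t,\hat{\mathbf q}_t\rangle(x).$$
Fix $x$ and let $\bar\pi=(1-\gamma)\pi+\gamma/K$. By (15) and (13),
$$\mathbb E\sum_{t=1}^T\langle\bar\pi-\boldsymbol\pi_t,\hat{\mathbf q}_t\rangle(x)\le\frac{\ln K}\eta+2\eta MT.$$
Since $\|\pi-\bar\pi\|_{1,\infty}\le2\gamma$ and $\mathbb E|\hat{\mathbf q}_t|\le H$, replacing $\bar\pi$ by $\pi$ adds at most $2\gamma HT=6\eta MT$. Averaging over $x$ completes the proof. ∎

### D. Proof of Proposition 2

The rewards lie in $[0,1]$, so the first expectation is at most $\|P_1(P^\pi)^{t-1}-\mu^\pi_{\rm st}\|_1$. By Lemma 1 with $c=0$, this is at most $2\lambda^{t-1}\le2/T$. By (7), the second expectation equals
$$\mathbb E\sum_x\big(\mu_{\rm st}^{\boldsymbol\pi_t}(x)-\boldsymbol\mu_t^N(x)\big)\langle\boldsymbol\pi_t,r_t\rangle(x),$$
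which is at most $2/T+\eta H^2B$ by Lemma 4. ∎

## References

[1] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

[2] Cesa-Bianchi, N., Gentile, C., Mansour, Y., and Minora, A. (2016). Delay and cooperation in nonstochastic bandits. In *Conference on Learning Theory*. arXiv:1602.04741.

[3] Dai, Y., Luo, H., and Chen, L. (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *Advances in Neural Information Processing Systems 35*. arXiv:2205.13451.

[4] Dick, T., György, A., and Szepesvári, Cs. (2014). Online learning in Markov decision processes with changing cost sequences. In *International Conference on Machine Learning*, pages 512–520.

[5] Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

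[6] György, A. and Joulani, P. (2021). Adapting to delays and data in adversarial multi-armed bandits. In *International Conference on Machine Learning*. arXiv:2010.06022.

[7] Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307.

[8] Kash, I. A., Reyzin, L., and Yu, Z. (2024). Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. In *Algorithmic Learning Theory*. arXiv:2205.09056.

[9] Kwon, J. and Mertikopoulos, P. (2014). A continuous-time approach to online optimization. arXiv:1401.6956.

[10] Li, M. and Tsuchiya, T. (2026). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.

[11] Neu, G., György, A., Szepesvári, Cs., and Antos, A. (2010). Online Markov decision processes under bandit feedback. In *Advances in Neural Information Processing Systems 23*, pages 1804–1812.

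[12] Neu, G., György, A., Szepesvári, Cs., and Antos, A. (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 59(3):676–691.

[13] Sorin, S. (2009). Exponential weight algorithm in continuous time. *Mathematical Programming*, 116:513–528.

[14] van der Hoeven, D., Zierahn, L., Lancewicki, T., Rosenberg, A., and Cesa-Bianchi, N. (2023). A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. In *Conference on Learning Theory*. arXiv:2305.08629.
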